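# On the Price of Linearity: Sharp Bounds on the Average Block Error Probability of Binary Linear Code Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares two binary random code ensembles of equal blocklength and rate under maximum-likelihood decoding. The i.i.d. ensemble has independent uniform codewords. The linear ensemble has a uniformly random generator matrix and a uniformly random offset. On every binary-input channel, with or without memory, and at every blocklength, the average block error probability of the linear ensemble is at least that of the i.i.d. ensemble and at most $1.07513\ldots$ times as large. Both constants are best possible. The lower bound fails over every other finite field.

The upper bound follows from a rearrangement inequality. This inequality also gives an achievability bound for linear codes that is never weaker than the random coding union and dependence testing bounds with uniform input. The new bound is exact on the binary erasure channel. On the binary symmetric channel at any fixed rate between 0 and 1, the ratio of the two error probabilities tends to one exponentially fast.

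## I. Introduction

Shannon drew his codewords independently [1]. Elias observed that a random generator matrix serves the same purpose and can be stored [2], see also [3, Sec. 6.2]. The two ensembles have since been used almost interchangeably, because the standard upper bounds need only pairwise independence of the codewords. This is true of the random coding union (RCU) and dependence testing (DT) bounds [4], and of the refinement of the RCU bound for ties [5].

Exact results need more independence. For independent codewords, MacMullan and Collins [6] and Polyanskiy et al. [4] give exact formulas, and Honda [7] finds their asymptotics. Müller [8] treats such formulas by an extreme value method and shows how to evaluate them at practical blocklengths. His method raises a distribution function to the power of the number of wrong codewords. That step is not valid for linear codes.

Less is known about linear ensembles. On the binary erasure channel (BEC), the exact average follows from the rank distribution of random matrices [9]. Domb et al. [10] show that the average linear code has the random coding exponent, which leaves the factor in front of the exponential open. Under other criteria, linear codes are known to do better than i.i.d. codes. Examples are the typical error exponent at low rates [11] and some list decoding thresholds [12].

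This leads to a question that does not seem to have been asked: *in which direction, and by how much, can the exact i.i.d. formula be wrong when the code is linear?* Let $P_{\rm iid}$ and $P_{\rm lin}$ be the two average block error probabilities under maximum-likelihood (ML) decoding, as defined in Section II. For every binary-input channel, blocklength and dimension, the answer is

$$P_{\rm iid}\le P_{\rm lin}\le \kappa P_{\rm iid},\tag{1}$$

where

$$\kappa=\frac{1+\sigma}{1+e^{-2}}=1.07513\ldots,\qquad \sigma=\sum_{j\ge1}(-1)^{j-1}2^{-j(j+3)/2}=0.22064\ldots\tag{2}$$

In detail, the paper contributes the following.

- It proves the lower bound in (1), which is strict except in trivial cases. It shows that this bound is false over all other finite fields.
- It proves the upper bound in (1) and shows that $\kappa$ cannot be reduced, even among channels with small error probability.
- It derives an upper bound on $P_{\rm lin}$ that is never weaker than the RCU and DT bounds with uniform input.
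- It relates the loss to the additive energy of the level sets of the likelihood. At any fixed rate in $(0,1)$, the relative loss on the binary symmetric channel (BSC) is exponentially small.

Section II reduces the problem to the probability that a code avoids a set. Sections III and IV bound this probability from below and from above. The BSC and the BEC follow in Sections V and VI. Section VII concerns numerical evaluation, and Section VIII concludes. Two calculations are deferred to the appendix.

## II. The Level Set Method

Consider a channel with input $x\in\mathbb F_2^N$ and output density $W(y|x)$ with respect to some measure $dy$. Nothing else is assumed about the channel. There are $M=2^K$ equiprobable messages $m\in\mathbb F_2^K$, where $K\ge1$.

In the *i.i.d. ensemble*, the codewords $c(m)$ are independent and uniform on $\mathbb F_2^N$. In the *linear ensemble*,

$$c(m)=mG+b,$$

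where all entries of $G$ and $b$ are independent fair bits. On symmetric channels such as the BSC and the BEC, the offset $b$ does not affect the error probability. Affinely independent messages have independent uniform codewords. In particular, this holds for any three distinct messages.

However ties are broken, the ML decoder finds the correct message with probability

$$\frac1M\int\max_m W(y|c(m))\,dy .$$

This standard expression also underlies the covering view of channel coding in [13]. Define the *level sets*

$$A_{y,t}=\{x: W(y|x)>t\},\qquad t>0 .$$

The maximum exceeds $t$ exactly if the code meets $A_{y,t}$.

For a set $A\subseteq\mathbb F_2^N$, we write throughout

$$\alpha=2^{-N}|A|,\qquad \lambda=M\alpha .$$

Let $u(A)$ be the *void probability* of $A$, that is, the probability that no codeword of the linear ensemble lies in $A$. In the i.i.d. ensemble, the void probability is $(1-\alpha)^M$. For $A=A_{y,t}$ we have $\iint\alpha\,dt\,dy=1$. Therefore

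$$P_{\rm iid}=\frac1M\iint\big[\lambda-1+(1-\alpha)^M\big]\,dt\,dy,\tag{3}$$

$$P_{\rm lin}=\frac1M\iint\big[\lambda-1+u(A_{y,t})\big]\,dt\,dy.\tag{4}$$

Both integrands are nonnegative. Each equals $\mathsf E(X-1)_+$, where $X$ counts the messages whose codewords lie in $A_{y,t}$.

To connect (3) with the extreme value method, send a uniform word and observe $y$. Let $\omega$ be uniform between the fraction of words strictly more likely than the transmitted one and the fraction at least as likely. The joint density of $(y,\omega)$ is the decreasing rearrangement of $W(y|\cdot)$ on $[0,1]$. For every Lipschitz function $\phi$ with $\phi(0)=0$, Fubini's theorem then gives

$$\iint\phi(\alpha)\,dt\,dy=\mathsf E\,\phi'(\omega).\tag{5}$$

Thus $P_{\rm iid}=\mathsf E[1-(1-\omega)^{M-1}]$. This is the quantity evaluated in [8], with guessing among ties included.

The advantage of (3) and (4) is that they can be compared one set at a time. Three tasks remain:

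1. Bound $u(A)$ from below in terms of $|A|$.
2. Find a set of given size that maximizes $u(A)$.
3. Maximize the ratio of the two integrands over the size.

## III. Lower Bound

### A. Void Probability

Let $g_1,\dots,g_K$ be the rows of $G$. Let $S_k$ be the set of offsets $b$ for which $b+\operatorname{span}(g_1,\dots,g_k)$ avoids $A$, and put $U_k=2^{-N}|S_k|$. Then $U_0=1-\alpha$ and $u(A)=\mathsf EU_K$.

We have $S_{k+1}=S_k\cap(S_k+g_{k+1})$. Since $b$ and $b+g_{k+1}$ are independent and uniform,

$$\mathsf EU_{k+1}=\mathsf EU_k^2=(\mathsf EU_k)^2+\operatorname{Var}U_k .\tag{6}$$

Dropping the variances gives

$$u(A)\ge(1-\alpha)^M.\tag{7}$$

The squaring step is familiar from covering codes [14], and (7) is the monotonicity of the Gowers norms [15] for the indicator of the complement of $A$. Inserting it into (4) yields

$$P_{\rm lin}\ge P_{\rm iid}.\tag{8}$$

For $K=1$, the two ensembles coincide. For $K\ge2$ and $0<\alpha<1$, inequality (7) is strict. Indeed, $U_1$ has mean $(1-\alpha)^2$ but equals $1-\alpha$ when $g_1=0$, so its variance is positive. Hence (8) is strict whenever $K\ge2$ and the output distribution depends on the input.

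### B. Other Ensembles

The rows need not be uniform. Suppose that they are independent and that their distributions have nonnegative Walsh transforms. Given $S_k$, the mean of $U_{k+1}$ is

$$\sum_\xi \widehat{1_{S_k}}(\xi)^2\;\mathsf E(-1)^{\xi\cdot g_{k+1}}\ \ge\ U_k^2,$$

where $\widehat{1_S}(\xi)=2^{-N}\sum_{x\in S}(-1)^{\xi\cdot x}$. So (8) remains true. This covers all generator matrices with independent entries that equal one with probabilities at most $\frac12$, such as sparse or banded ones.

The binary field is essential. Over $\mathbb F_q$, take $K=N=1$ and a noiseless channel. Then $P_{\rm lin}=(q-1)/q^2$ and $P_{\rm iid}=(1-1/q)^q$. For $q\ge3$ we have $(1-1/q)^{q-1}>1/e>1/q$, so the linear ensemble is strictly better.

## IV. Upper Bound

### A. Rearrangement

Order the words by their values $\langle x\rangle=\sum_i x_i2^{-i}$. For $S\subseteq\mathbb F_2^N$, let $S^*$ consist of the $|S|$ smallest words.

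Let $z_1,\dots,z_r$ be independent uniform words, and let $L_1,\dots,L_J$ be fixed $\mathbb F_2$-linear combinations of them. We show that for all sets $S_1,\dots,S_J$,

$$\Pr(L_j\in S_j\ \forall j)\le\Pr(L_j\in S_j^*\ \forall j).\tag{9}$$

This is a binary counterpart of the Brascamp–Lieb–Luttinger inequality [16]. The proof uses the compression technique known from sumset problems [17], [18], with induction on $N$.

For $N=1$, an empty set makes both sides zero, and a full set imposes no condition. The singletons impose a system of linear equations. Passing to $S_j^*$ makes this system homogeneous, which cannot reduce its number of solutions.

Let $N\ge2$. Fix a nonzero word $a$, and let $i$ be the last position with $a_i=1$. Write $x'$ for $x$ with bit $i$ deleted. The map $x\mapsto(a\cdot x,\,x')$ is a linear isomorphism onto $\mathbb F_2\times\mathbb F_2^{N-1}$. Two words with the same value of $a\cdot x$ cannot first differ at position $i$. Thus $x\mapsto x'$ preserves the order on each of the two slices $a\cdot x=0$ and $a\cdot x=1$.

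To *compress* a set along $a$, replace its part in each slice by equally many smallest words of that slice. Now condition on $a\cdot z_1,\dots,a\cdot z_r$. This fixes the slice of every $L_j$. The words $L_j'$ are the same linear combinations of the independent uniform words $z_1',\dots,z_r'$. By the induction hypothesis, compressing all $S_j$ along $a$ does not decrease the conditional probability. Hence it does not decrease the left side of (9).

A compression that changes some set strictly lowers $\sum_j\sum_{x\in S_j}\langle x\rangle$. After finitely many steps, we therefore reach sets that no compression changes. Suppose one of them contains a word $\tilde x$ but omits a smaller word $x$. Since $N\ge2$, some nonzero $a$ satisfies $a\cdot x=a\cdot\tilde x$. Compression along this $a$ would change the set, a contradiction. The final sets are thus the $S_j^*$, which proves (9).

### B. The Smallest Codeword

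Extend $G$ and $b$ by infinitely many independent uniform columns, and define

$$v_K(\alpha)=\Pr\big(\min_m\langle c(m)\rangle\ge\alpha\big),\qquad 0\le\alpha\le1 .$$

If $\alpha$ is a multiple of $2^{-N}$, this event almost surely depends on the first $N$ columns only.

Apply (9) to the $M$ codewords, which are linear combinations of $b,g_1,\dots,g_K$. Take every $S_j$ to be the complement of $A$. Adding the all-one word to $b$ reverses the order and preserves the ensemble. It follows that

$$u(A)\le v_K(\alpha),\tag{10}$$

with equality for $A=A^*$. The ensemble is invariant under invertible affine maps of $\mathbb F_2^N$, so equality also holds for every affine subspace $A$. With (4), we obtain

$$P_{\rm lin}\le P_{\rm u}:=\frac1M\iint\big[\lambda-1+v_K(\alpha)\big]\,dt\,dy.\tag{11}$$

The function $v_K$ obeys a recursion. With probability $1-2^{-K}$, the first column of $G$ is nonzero. The messages whose codewords start with 0 then form an affine subspace of dimension $K-1$. Otherwise, all codewords start with the same fair bit. Hence

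$$v_K(\alpha)=\begin{cases}(1-2^{-K})\,v_{K-1}(2\alpha)+2^{-K-1}\big[1+v_K(2\alpha)\big],&\alpha\le\frac12,\\[2pt] 2^{-K-1}v_K(2\alpha-1),&\alpha\ge\frac12,\end{cases}\tag{12}$$

with $v_0(\alpha)=1-\alpha$, $v_K(0)=1$ and $v_K(1)=0$.

At powers of two there is a closed form. Let $G_n$ consist of the first $n$ columns of $G$, and let $Z$ be the size of its kernel $\{a\in\mathbb F_2^n:G_na=0\}$. Given $G$, some codeword starts with $n$ zeros with probability $1/Z$. Newton interpolation of $1/z$ at the nodes $1,2,4,\dots$ gives

$$1-\frac1Z=\sum_{j\ge1}(-1)^{j-1}2^{-j(j+1)/2}\prod_{i=0}^{j-1}(Z-2^i).$$

The product counts the linearly independent $j$-tuples in the kernel. Each linearly independent $j$-tuple of $\mathbb F_2^n$ lies in the kernel with probability $M^{-j}$. Therefore

$$v_K(2^{-n})=\sum_{j=1}^{n}(-1)^{j-1}2^{-j(j+1)/2}\prod_{i=0}^{j-1}\frac{2^n-2^i}{M}.\tag{13}$$

### C. The Sharp Constant

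The appendix shows that for all $K\ge1$ and $\alpha\in[0,1]$,

$$\lambda-1+v_K(\alpha)\le\kappa\big[\lambda-1+(1-\alpha)^M\big].\tag{14}$$

Integration gives $P_{\rm u}\le\kappa P_{\rm iid}$, which completes the proof of (1).

To see that $\kappa$ is best possible, let the channel reveal the first $K-1$ input bits and nothing else. Every nonempty level set is then an affine subspace with $\lambda=2$. By (13),

$$\frac{P_{\rm lin}}{P_{\rm iid}}=\frac{1+v_K(2/M)}{1+(1-2/M)^M}\ \longrightarrow\ \frac{1+\sigma}{1+e^{-2}}\qquad(K\to\infty).$$

Next, let the channel act in this way with probability $p>0$ and reveal all $N$ bits otherwise. The second case contributes at most $2^{K-N}$ to either error probability. For large $N$, the ratio is therefore nearly unchanged, while both error probabilities are below $p$.

### D. Comparison and Extensions

The infinitely long codewords are almost surely distinct, and each is equally likely to be the smallest. So $1-v_K(\alpha)=M\int_0^\alpha[1-w(s)]\,ds$, where $w(s)$ is the probability that $c(0)$ is not the smallest, given $\langle c(0)\rangle=s$. The union bound gives $w(s)\le\min\{1,(M-1)s\}$. By (5),

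$$P_{\rm u}=\mathsf E\,w(\omega)\le\mathsf E\min\{1,(M-1)\omega\}.$$

The right side is at most the RCU bound. By Jensen's inequality, this remains true if ties are counted with weight one half, as in [5].

The same estimate of $w$ gives

$$P_{\rm u}\le\iint\alpha\min\{1,(M-1)\alpha/2\}\,dt\,dy .$$

For fixed $y$, the minimum lies in $[0,1]$, and its integral over $t$ is at most $\tau=\frac{M-1}2\,2^{-N}\sum_xW(y|x)$. Since $\alpha$ is nonincreasing in $t$, we get $P_{\rm u}\le\int\!\int_0^\tau\alpha\,dt\,dy$. This is the DT bound with uniform input.

For $K\le N$, one may wish to condition $G$ on full rank. The row space of an unconditioned $G$ can be extended at random to a uniform $K$-dimensional subspace, which can only lower the void probabilities. Hence the upper bounds hold for the full-rank ensemble as well. The lower bound holds after subtracting $2^{K-N}$, which bounds the probability of a rank defect.

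Since the channel is arbitrary, it may contain a mapper from bits to signal points. Thus (1) also applies to coded modulation with any fixed labeling, including quantized versions of the spherical and Gaussian ensembles of [8].

## V. Binary Symmetric Channel

### A. Additive Energy

For a nonempty set $A$, let $a_1,a_2,\dots$ be independent and uniform on $A$. Put $\eta_j=\Pr(a_1+\dots+a_j\in A)$. The number $\eta=\eta_3$ is the normalized additive energy of $A$. It equals one for affine subspaces. From

$$\eta_j=\alpha\sum_\xi\big(\widehat{1_A}(\xi)/\alpha\big)^{j+1}$$

we get $\alpha\le\eta_j\le\eta$ for all odd $j\ge3$.

We use inclusion–exclusion restricted to independent sets, in the spirit of Schmidt's treatment of random lattices [19]. Let $\mathcal X$ be the set of messages with codewords in $A$. Let $\Sigma$ be the sum of $(-1)^{|S|}$ over all affinely independent $S\subseteq\mathcal X$, including the empty set. Its mean is the same in both ensembles.

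If $\mathcal X$ is empty, then $\Sigma=1$. Otherwise, fix $m_0\in\mathcal X$. Adding or removing $m_0$ cancels the terms in pairs. The exceptions are the sets $S$ for which $m_0$ is the sum of an odd number $j\ge3$ of elements of $S$.

Thus $|\Sigma-1_{\mathcal X=\emptyset}|$ is at most the number of pairs $S'\subseteq S\subseteq\mathcal X$ such that $S$ is affinely independent, $|S'|\ge3$ is odd, and the sum of $S'$ lies in $\mathcal X$. Given $S\subseteq\mathcal X$, the last event has probability $\eta_{|S'|}$ in the linear ensemble and $\alpha$ in the i.i.d. ensemble. In both, the mean number of pairs is at most

$$\eta\sum_r\frac{\lambda^r}{r!}\sum_{j\ge3\ \rm odd}\binom rj=\eta\,e^\lambda(\sinh\lambda-\lambda).$$

Consequently,

$$\Delta:=u(A)-(1-\alpha)^M\le2\eta\,e^\lambda(\sinh\lambda-\lambda)\le\eta\, e^{2\lambda}.\tag{15}$$

Small energy is also necessary. If $M\to\infty$ and $\lambda$ has a positive finite limit, then $\Delta\to0$ if and only if $\eta\to0$. The converse direction is proved in the appendix.

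The dependence on $\lambda$ can be removed. We claim that $\Delta\le2\eta^{1/5}$. Put $L=\frac25\ln(1/\eta)$. The claim is trivial for $L<1$ and follows from (15) for $\lambda\le L$. In the remaining case, keep only $k$ rows of $G$, where $L/2<2^k\alpha\le L$. Applying (15) to this subcode gives $u(A)\le e^{-L/2}+\eta e^{2L}=2\eta^{1/5}$.

For $\lambda\le1$, the integrand of (3) is at least $\binom M2\alpha^2-\binom M3\alpha^3\ge\lambda^2/6$, while (15) gives $\Delta\le\eta\lambda^3$. For $\lambda\ge1$, the integrand is at least $\lambda/4$ by convexity. Altogether,

$$\frac{\lambda-1+u(A)}{\lambda-1+(1-\alpha)^M}\le1+8\,\eta^{1/5}\min\{\lambda,1/\lambda\}.\tag{16}$$

### B. Hamming Balls

On a BSC with crossover probability $f\le\frac12$, the nonempty level sets are Hamming balls. Translation does not change $\eta$. So consider the ball of integer radius $\rho N\le N/2$ around zero.

The uniform distribution on this ball is at most $N+1$ times the Bernoulli($\rho$) product distribution. The sum modulo 2 of three Bernoulli($\rho$) bits has mean $\rho+2\rho(1-\rho)(1-2\rho)$. Hoeffding's inequality therefore gives

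$$\eta\le(N+1)^3\exp\big[-8N\rho^2(1-\rho)^2(1-2\rho)^2\big].\tag{17}$$

Let $K/N\to R\in(0,1)$, and put $\delta=\frac12\min\{R,1-R\}$. If $\lambda$ lies outside $[2^{-\delta N},2^{\delta N}]$, the minimum in (16) is exponentially small. Otherwise, $\rho<\frac12$ and its binary entropy is within $\delta+o(1)$ of $1-R$. Then $\rho$ stays away from $0$ and $\frac12$, and (17) is exponentially small.

Hence there is $\gamma>0$, depending only on $R$, such that for all large $N$ and all $f\le\frac12$,

$$P_{\rm iid}\le P_{\rm lin}\le(1+e^{-\gamma N})\,P_{\rm iid}.\tag{18}$$

## VI. Binary Erasure Channel

Let the erasure probability be $f\in(0,1)$. If $n$ bits are received, the nonempty level set is an affine subspace with $\alpha=2^{-n}$. So (11) holds with equality:

$$P_{\rm lin}=\sum_{n=0}^N\binom Nn f^{N-n}(1-f)^n\Big[1-2^{n-K}\big(1-v_K(2^{-n})\big)\Big].\tag{19}$$

Replacing $v_K(2^{-n})$ by $(1-2^{-n})^M$ gives $P_{\rm iid}$.

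Here the loss need not vanish. Let $K/N\to R$ with $\frac{1-f}{1+f}<R<1-f$. The ratio of consecutive binomial weights decreases in $n$, and near $n=K$ it tends to $\frac{(1-f)(1-R)}{fR}\in(1,2)$. In both ensembles, the bracket is at most $\min\{1,2^{K-n}\}$.

After division by the weight at $n=K$, both sums therefore have finite positive limits by dominated convergence. No term of the linear sum is smaller than its counterpart, and the term $n=K-1$ is larger by the limiting factor $\kappa$. Thus $P_{\rm lin}/P_{\rm iid}$ has a limit strictly above one.

## VII. Numerical Computation

By (1), any evaluation of $P_{\rm iid}$, such as those in [8], determines $P_{\rm lin}$ to within $7.52\%$.

The bound $P_{\rm u}$ requires $d_K(\alpha)=2^K\alpha-1+v_K(\alpha)$. Computing this directly suffers from cancellation when $\alpha$ is small. For $\alpha\le\frac12$, however, (12) is equivalent to

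$$d_K(\alpha)=(1-2^{-K})\,d_{K-1}(2\alpha)+2^{-K-1}d_K(2\alpha),$$

which has only nonnegative terms. Each step removes one binary digit of $\alpha$, so one level set costs $O(NK)$ arithmetic operations. The BSC has only $N+1$ sizes of nonempty level sets.

The table lists error probabilities for the channel that reveals exactly $n$ input bits, in the limit $K\to\infty$. The values of $P_{\rm lin}$ follow from (13).

| $n-K$ | $P_{\rm iid}$ | $P_{\rm lin}=P_{\rm u}$ | ratio | DT | RCU |
|---|---|---|---|---|---|
| $2$ | 0.1152 | 0.1174 | 1.019 | 0.125 | 0.25 |
| $1$ | 0.2131 | 0.2206 | 1.036 | 0.25 | 0.5 |
| $0$ | 0.3679 | 0.3897 | 1.059 | 0.5 | 1 |
| $-1$ | 0.5677 | 0.6103 | 1.075 | 1 | 1 |
| $-2$ | 0.7546 | 0.7794 | 1.033 | 1 | 1 |

## VIII. Conclusions

Under ML decoding, the binary linear ensemble is never better on average than the i.i.d. ensemble, and it is worse by at most the sharp factor $1.07513\ldots$. The loss comes from additive structure in the level sets of the likelihood. Erasure-type channels approach the worst case, while on the BSC at fixed rate the relative loss is exponentially small. Over larger fields, linearity can help, and the sharp constants there are left open.

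## Appendix

### Proof of (14)

For $K=1$, we have $v_1(\alpha)=(1-\alpha)^2$ and nothing to prove. Let $M\ge4$ and $\mu=1/M$. For $0\le\lambda\le M$, put

$$V(\lambda)=v_K(\lambda/M),\qquad T(\lambda)=(\kappa-1)(\lambda-1)+\kappa(1-\lambda/M)^M .$$

We must show $V\le T$. We use $1.0751<\kappa<1.0752$ and $\kappa e^{-2}<0.1456$.

*1) The range $\lambda\le1$.* Let $X$ be the number of messages with $\langle c(m)\rangle<\alpha$. Let $I$ be the number of affinely independent four-element sets of such messages. We claim

$$(X-1)_+\le\binom X2-\frac34\binom X3+\frac37I.\tag{20}$$

This is trivial for $X=0$. For $X\ge1$, it says $(X-1)(X-2)(X-4)/8\le3I/7$, which is clear for $X\le4$. Two distinct dependent quadruples share at most two elements. Hence $I\ge4$ for $X=5$ and $I\ge12$ for $X=6$, which suffices. For $X\ge7$, use $I\ge X(X-1)(X-2)(X-4)/24$.

Put $s_j=\binom Mj\alpha^j$. Taking means in (20) gives

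$$\lambda-1+V(\lambda)\le s_2-\tfrac34s_3+\tfrac37s_4 .$$

The $s_j$ are nonincreasing and $s_5\le s_4/5$, so the binomial theorem gives

$$\lambda-1+(1-\alpha)^M\ge s_2-s_3+\tfrac45s_4 .$$

It remains to check that $0.075s_2-0.325s_3+0.42s_4\ge0$. Let $z=(M-2)\alpha$. Then $s_3=s_2z/3$. Since $z+2\alpha\le1$, we also have $s_4=s_3(z-\alpha)/4\ge s_2z(3z-1)/24$. The expression is therefore at least

$$s_2\,(0.075-0.126z+0.0525z^2).$$

The quadratic decreases on $[0,1]$ and is positive at $z=1$.

*2) The point $\lambda=2$.* For $M=4$ and $M=8$, (13) gives $V(2)=1/8$ and $V(2)=45/256$. The ratio $[1+V(2)]/[1+(1-2\mu)^M]$ is below $1.07$ in both cases.

Let $M\ge16$. Put $t_j=2^{-j(j+3)/2}$ and $\pi_j=\prod_{i=1}^j(1-2^i\mu)$. The $\pi_j$ lie in $[0,1]$, are nonincreasing, and satisfy $1-\pi_j\le(2^{j+1}-2)\mu$. By (13),

$$\sigma-V(2)=\sum_{j\ge1}(-1)^{j-1}t_j(1-\pi_j)\ge\mu\Big[2t_1-6(t_2-t_3)-\sum_{j\ge4\ \rm even}2^{j+1}t_j\Big]>0.322\mu .$$

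On the other hand, $(1-2\mu)^M=e^{-2-s}$ with

$$s=\sum_{j\ge1}\frac{2^{j+1}\mu^j}{j+1}\le2\mu+\frac{8\mu^2}{3(1-2\mu)}\le2.2\mu .$$

Since $\sigma=\kappa-1+\kappa e^{-2}$, we get $\sigma-T(2)\le\kappa e^{-2}s<0.321\mu$. Thus $V(2)\le T(2)$.

*3) Interpolation.* Let $0\le n\le K$, and condition on the smallest codeword starting with $n$ zeros followed by a one. This event depends only on the first $n+1$ columns. The messages with this prefix form an affine subspace of dimension at least $K-n$. At least $K-n+1$ of them thus have independent uniform tails. All their tails have value at least $1-\epsilon$ with probability at most $\epsilon^{K-n+1}$.

For $0\le\epsilon\le1$, the choices $n=K-1$ and $n=K-2$ give

$$V(2-\epsilon)\le(1-\epsilon^2)V(2)+\epsilon^2V(1),\tag{21}$$

$$V(4-2\epsilon)\le(1-\epsilon^3)V(4)+\epsilon^3V(2).\tag{22}$$

*4) The range $1\le\lambda\le2$.* Put $\beta=\kappa(1-2\mu)^{M-1}$. The expansion

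$$\ln(\beta/\kappa)=-2-\sum_{j\ge2}\frac{2^j(j-1)}{j(j+1)}\mu^j$$

shows that $\beta$ decreases in $\mu\le\frac14$. Hence $\kappa/8\le\beta\le\kappa e^{-2}$.

By the binomial theorem, $T(2-\epsilon)-T(2)=\sum_{j\ge1}h_j\epsilon^j$, where

$$h_1=\beta-(\kappa-1),\qquad 0\le h_j\le\frac{3\beta}{2\,j!}\quad(j\ge2).$$

Since $\beta>0.134$,

$$\sum_{j\ge3}(j-2)h_j\le\tfrac32(3-e)\beta<0.423\beta<h_1 .$$

So $[T(2-\epsilon)-T(2)]/\epsilon^2$ has a negative derivative on $(0,1]$. Comparing with $\epsilon=1$ yields

$$T(2-\epsilon)\ge(1-\epsilon^2)T(2)+\epsilon^2T(1).$$

Together with (21) and parts 1 and 2, this proves $V\le T$ on $[1,2]$.

*5) The range $\lambda\ge2$.* At $\lambda=2$ and $\lambda=4$, the terms of (13) alternate and decrease in size. Hence

$$\tfrac14-\tfrac\mu2-\tfrac1{32}\le V(2)\le\tfrac14,\qquad V(4)\le\tfrac18-\tfrac\mu2 .$$

In particular, $V(2)-V(4)\ge3/32$. For $0\le s\le1$, we have $1-(1-s/2)^3\ge7s/8$. So (22) gives $V(2+s)\le V(2)-0.082s$. Convexity of $T$ gives $T(2+s)\ge T(2)-h_1s$, and $h_1<0.071$. This settles $[2,3]$.

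For $\lambda\ge3$, monotonicity of $V$ and (22) give

$$V(\lambda)\le V(3)\le\tfrac9{64}<2(\kappa-1)\le T(\lambda).$$

### Necessity of Small Additive Energy

Let $M\to\infty$, let $\lambda$ have a positive finite limit, and suppose $\Delta\to0$. Write $U=U_{K-1}$. By (6) and (7), $\operatorname{Var}U\to0$ and $\mathsf EU=e^{-\lambda/2}+o(1)$.

Put $r(g)=|A\cap(A+g)|/|A|$. For uniform $g$, we have $\mathsf Er=\alpha$ and $\mathsf Er^2=\alpha\eta$. Let $Y$ be the sum of $r$ over the $M/2-1$ nontrivial linear combinations of $g_1,\dots,g_{K-1}$. These combinations are pairwise independent and uniform. Hence $\mathsf EY=\lambda/2+o(1)$ and $\operatorname{Var}Y\le\lambda$. The Cauchy–Schwarz inequality gives

$$\mathsf E[UY]=e^{-\lambda/2}\,\mathsf EY+o(1).$$

Now condition on one of the combinations being equal to $g$. The conditional mean of $U$ is the void probability of $A\cup(A+g)$ in the ensemble of dimension $K-2$. By (7), it is at least

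$$\big(1-2\alpha+\alpha r(g)\big)^{M/4}\ge e^{-\lambda/2}\big(1+\lambda r(g)/4\big)-o(1),$$

uniformly in $g$. Multiplying by $r(g)$, averaging and summing gives

$$\mathsf E[UY]\ge e^{-\lambda/2}(1+\lambda\eta/4)\,\mathsf EY-o(1).$$

The two estimates of $\mathsf E[UY]$ force $\eta\to0$.
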